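# ON THE NUMBER OF SIMPLEX STEPS IN SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simplex method for linear semi-infinite programs in $n$ variables whose data are bounded and meet Slater's condition. The entering constraint must attain a fixed fraction $\theta$ of the largest violation, and ties in the ratio test are broken lexicographically. For almost every cost vector inside the moment cone, the method reaches the tolerance $\epsilon$ within $(\log 1/\epsilon)^{n+o(1)}$ steps. No smoothness or Haar condition is needed. The bound is uniform over all grids and rounded data representing the program to within a small multiple of $\epsilon$, the steps themselves being carried out exactly. For $\theta\le 1/2$ the exponent $n$ cannot be lowered.

## 1. Notations and preliminaries

We use the dual pair of Gustafson [7]. Let $S$ be any nonempty set, let $a:S\to R^n$ and $b:S\to R$ be bounded, and let $c\in R^n$. After scaling we have $|a(s)|\le1$ and $|b(s)|\le 1$. Here $|\cdot|$ denotes the Euclidean norm of a vector; for a set it denotes outer Lebesgue measure.

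**Program (P).** Minimize $c^Ty$ subject to

$$(1)\qquad a(s)^Ty\ge b(s),\quad s\in S.$$

**Program (D).** Maximize $\sum_{i=1}^q x_ib(s_i)$ over all $q$, $s_i\in S$ and $x_i$ with

$$(2)\qquad \sum_{i=1}^q x_ia(s_i)=c,\qquad x_i\ge0.$$

We call $(a(s),b(s))$ a *column* and identify it with its violation $\ell_s(y)=b(s)-a(s)^Ty$. Put $\varphi(y)=\sup_s\ell_s(y)$ and let $v(c)$ be the value of (P). The *moment cone* $M$ is the convex cone generated by the vectors $a(s)$. We assume throughout:

i) Slater's condition: $\varphi(y^S)\le-\omega$ for some $y^S$ and some $\omega>0$.

ii) $c$ lies in the interior of $M$.

Both follow from the hypotheses of the wellposedness theorem [7, Theorem 2].

**Definition 1.** A set of *stored columns* $(\tilde a,\tilde b)$ is a *$u$-approximation* if every true column has a stored partner, and every stored column a true partner, with $|a-\tilde a|\le u$ and $|b-\tilde b|\le u$. Quantities formed from stored columns carry a tilde. //

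This includes the program itself. For continuous data on a compact set it also includes all sufficiently fine grids with sufficiently accurate function values.

The **simplex method** has parameters $\epsilon>0$ and $0<\theta\le1$. A *basis* $B_k$ consists of $n$ stored columns whose vectors $\tilde a_i$ are independent and satisfy (2) with weights $x_i\ge0$. Its *vertex* $y_k$ is the common zero of these columns, and $v_k=c^Ty_k$. Starting from any basis $B_0$, step $k$ is as follows.

a) Stop if $\tilde\varphi(y_k)\le\epsilon$.

b) Otherwise choose a stored column whose violation $\delta_k$ at $y_k$ is at least $\theta\tilde\varphi(y_k)$.

c) Exchange it for the column of $B_k$ given by the ratio test, breaking ties lexicographically [2].

The case $\theta=1$ is Dantzig's rule. A smaller $\theta$ allows an inexact search over the index set. The lexicographic rule acts as an infinitesimal change of $c$ which keeps all weights positive. From (2) we get, for every $y$,

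$$(3)\qquad \sum_{i\in B_k}x_i\tilde\ell_i(y)=v_k-c^Ty .$$

Gustafson [7, Section 3] points out what happens when the solution of (D) has fewer than $n$ points. The basis points then gather in clusters and the matrices approach singularity. He analyses pairs of points on an interval and concludes that refining the grid beyond a certain point does harm.

The same clustering obstructs the known estimates of the number of steps. The rates for the one-point exchange algorithm in Powell [11] require the Haar condition. The bound of Kitahara and Mizuno [9] involves the number of columns and the smallest positive weight. That of Eisenbrand and Vempala [3], for another pivot rule, involves the angles between columns. Flinth, de Gournay and Weiss [6] prove linear convergence under second-order conditions for an exchange method which retains the earlier points. Laurent and Carasso [10], following an idea of Töpfer, show that an exchange algorithm with nested subproblems reaches an $\epsilon$-solution in finitely many steps under very general conditions. We know of no earlier polylogarithmic bound for the simplex method itself in the presence of clusters.

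Write $L=\log_2(1/\epsilon)$. Our main result, Theorem 3, is that under i) and ii), for almost every $c$, the method stops within

$$O\big(L^n(\log L)^{2n-2}\big)$$

steps. This holds from every starting basis and on every $\kappa\epsilon$-approximation, for a suitable constant $\kappa>0$. Under the second-order conditions of Definition 3 below, the bound is $O(L^n)$ for the given $c$. For the same two classes of cost vectors, Theorem 4 bounds the condition of the final basis independently of the grid, in terms of $\epsilon$ and the starting basis. Theorem 5 shows that $L^n$ is attained when $\theta\le1/2$.

## 2. Wellposedness for almost all cost vectors

Fix a closed ball $\Omega$ in the interior of $M$. The letter $C$ denotes constants which do not depend on $\epsilon$, $\delta$ or the stored columns.

**Lemma 1.** There are $C_1,R\ge1$ such that, for $c\in\Omega$, we have $c^Ty^S-v(c)\le C_1\omega$, and for $\delta\ge0$ and $\varphi(y)\le\delta$,

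$$(4a)\qquad c^Ty\ge v(c)-C_1\delta,$$

$$(4b)\qquad 1+|y|\le R(1+\delta)\quad\text{if}\quad c^Ty\le c^Ty^S+\delta .$$

In particular (P) has an optimal solution.

*Proof.* For some $r>0$ the $r$-neighbourhood of $\Omega$ lies in a polytope contained in $M$. Each point $c'$ of this neighbourhood therefore has a representation (2) with total weight at most a fixed number $X$. Hence $c'^Ty\ge-X(1+\delta)$.

Taking $c'=c-ry/|y|$ gives (4b). Taking $c'=c$ and $\delta=0$ gives $v(c)\ge-X$, so $C_1$ can be chosen. Finally, the point

$$(5)\qquad \hat y=(\omega y+\delta y^S)/(\omega+\delta)$$

is feasible, and $c^T\hat y\ge v(c)$ gives (4a). //

**Definition 2.** For $\delta>0$ let

$$Z_\delta(c)=\{y:\ \varphi(y)\le\delta,\ c^Ty\le v(c)+\delta\}.$$

Let $K(c,\delta)$ be the least $K\ge1$ such that, for all $s\in S$ and $y,y'\in Z_\delta(c)$,

$$\ell_s(y')\ge-\delta\quad\Longrightarrow\quad \ell_s(y)\ge-K\delta .$$

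Let $K^*=K^*(c,\epsilon)$ be the supremum of $K(c,2^i)$ over the integers $i$ with $2^i\ge\epsilon$. //

Thus $K$ is moderate if a constraint which is nearly active at one near-optimal point is nearly active at all of them. By (4b), $K(c,\delta)$ is finite, and it is at most $1+4R$ for $\delta\ge1$.

**Example 1.** Take the constraints $\pm y_1\ge-1$, $y_2\ge0$, and $c=(t,1)$. Then $K(c,\delta)\ge\min(1/|t|,\,2/\delta)$. //

The next lemma shows that large values of $K$ are never much more frequent than in this example. Its proof uses Macbeath regions in the manner of Ewald, Larman and Rogers [5]. The conclusion is related to the engulfing property of sections of convex functions [8], but no doubling hypothesis is made. For a qualitative relative, see [1].

**Lemma 2.** Let $Y\subset R^n$ be nonempty, compact and convex, and put $\sigma(c,y)=c^Ty-\min_{z\in Y}c^Tz$. Let $U$ be a closed ball about the origin and let $\delta,\lambda>0$. Let $E$ be the set of $c\in U$ for which there are $c'\in U$ and $y,y'\in Y$ with

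$$(6)\qquad \sigma(c,y)\le\delta,\quad \sigma(c,y')\le\delta,\quad \sigma(c',y')\le\delta,\quad \sigma(c',y)>\lambda\delta .$$

Then $|E|\le336\,n\,68^n|U|/\lambda$.

*Proof.* We may assume $\lambda>336$. For $w\in Y$ the function $\sigma(\cdot,w)$ is nonnegative, convex and Lipschitz. The second difference

$$D(z,g)=\sigma(z+g,w)+\sigma(z-g,w)-2\sigma(z,w)$$

does not depend on $w$. Put $W(z)=\{g\in U: D(z,g)\le2\delta\}$. This is a symmetric convex body containing a ball whose radius is independent of $z$. We have

$$(7)\qquad \sigma(z+g,w)\le2\delta+2\sigma(z,w),\qquad g\in W(z),\ w\in Y .$$

Choose a maximal family of points $z_i\in U$ for which the sets $z_i+\frac13W(z_i)$ are disjoint, and write $W_i=W(z_i)$. These sets lie in $\frac43U$. The family is therefore finite, and $\sum|W_i|\le4^n|U|$. Choose $w_i\in Y$ with $\sigma(z_i,w_i)=0$, and define the convex sets

$$N_i=\{c:\sigma(c,w_i)\le6\delta\},\qquad P_i=N_i\cap(z_i+17W_i).$$

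By (7), $z_i+W_i\subset P_i$. We show that every point of $E$ lies close to the boundary of some $P_i$.

Let $c,c',y,y'$ satisfy (6), and put $z=(c+c')/2$ and $e=(c-c')/2$. Evaluating $D$ with $w=y'$ shows $e\in W(z)$. By maximality there are $i$, $f\in W(z)$ and $f_i\in W_i$ with

$$p:=z+f/3=z_i+f_i/3 .$$

Convexity and (7) give $\sigma(p,w_i)\le2\delta/3$. Since $z=\frac34p+\frac14(z-f)$, they also give

$$\sigma(z,w_i)\le\tfrac12\delta+\tfrac14\big(2\delta+2\sigma(z,w_i)\big).$$

Hence $\sigma(z,w_i)\le2\delta$, and $z+W(z)\subset N_i$ by (7). In particular $c,c'\in N_i$.

For $g\in W(z)$ we have

$$z_i+\tfrac12g=\tfrac34\big(z+\tfrac13f+\tfrac23g\big)+\tfrac14(z_i-f_i)\in N_i,$$

and the same holds for $-g$. Thus $D(z_i,g/2)\le12\delta$, and by convexity $W(z)\subset12W_i$. It follows that $c-z_i=e+(f_i-f)/3\in17W_i$, so $c\in P_i$.

Now put $t=14/\lambda$ and $c_t=c+2te=(1+t)c-tc'$. Then

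$$\sigma(c_t,w_i)\ge c_t^T(w_i-y)=(1+t)\big[\sigma(c,w_i)-\sigma(c,y)\big]-t\big[\sigma(c',w_i)-\sigma(c',y)\big].$$

The right hand side exceeds $-(1+t)\delta+t(\lambda-6)\delta\ge6\delta$. So $c_t\notin P_i$, although $c_t-c\in24tW_i$.

The contracted set $P_i'=z_i+(1-24t)(P_i-z_i)$ satisfies $P_i'+24tW_i\subset P_i$. Therefore $c\in P_i\setminus P_i'$. This difference has measure at most $24tn\,17^n|W_i|$, and summation over $i$ finishes the proof. //

For an individual cost vector one may use second-order conditions instead.

**Definition 3.** Let $S$ be a metric space and let $a$ be Lipschitz. We call $c$ *regular* if there are an optimal $y^*$, points $s_1,\dots,s_q$ active at $y^*$ and satisfying (2) with all $x_i>0$, and a number $\mu>0$, such that

$$-\ell_s(y^*)\ge\mu\min_i\operatorname{dist}(s,s_i)^2,\quad s\in S,$$

and $c^Ty-v(c)\ge\mu|y-y^*|^2$ for all feasible $y$ near $y^*$. //

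Note that $q<n$ is allowed.

**Theorem 1.**

a) For $\delta>0$ and $\lambda\ge1$, we have $|\{c\in\Omega:K(c,\delta)>\lambda\}|\le C/\lambda$.

b) For almost every $c\in\Omega$, and for every regular $c\in\Omega$, the optimal solution $y^*$ is unique and

$$(8)\qquad |y-y^*|\le C(\sqrt\delta+\delta),\qquad y\in Z_\delta(c),\ \delta>0,$$

where $C$ depends on $c$.

c) If $c$ is regular, then $K(c,\delta)$ is bounded in $\delta$.

*Proof.* a) We may assume $\delta\le1$ and $\lambda\ge2$. Take $Y=\{y:\varphi(y)\le\delta,\ |y|\le2R\}$. By (4), every $y\in Z_\delta(c)$ lies in $Y$ and has $\sigma(c,y)\le(1+C_1)\delta$.

If $K(c,\delta)>\lambda$, there are $s$ and $y,y'\in Z_\delta(c)$ with $\ell_s(y')\ge-\delta$ and $\ell_s(y)<-\lambda\delta$. As $\ell_s\le\delta$ on $Y$, we get

$$\sigma(a(s),y')\le2\delta,\qquad \sigma(a(s),y)>(\lambda-1)\delta .$$

Apply Lemma 2 with $c'=a(s)$, with $(2+C_1)\delta$ in place of $\delta$, and with a ball $U$ containing $\Omega$ and the unit ball.

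b) By (4b) it suffices to treat small $\delta$. The function $v$ is concave. By Alexandrov's theorem [4, Section 6.4], for almost every $c$ interior to $\Omega$ there is a $y^*$ with

$$v(c+e)=v(c)+e^Ty^*+O(|e|^2).$$

For $y\in Z_\delta(c)$, apply (4a) to $c+e$. This gives $e^T(y-y^*)\ge-C(|e|^2+\delta)$. Choosing $e$ of length $\sqrt\delta$ opposite to $y-y^*$ gives (8).

For regular $c$, the feasible point (5) is within $C\delta$ of $y$ and has objective value at most $v(c)+C\delta$. The growth condition and convexity give (8). In both cases uniqueness follows by letting $\delta\to0$.

c) Let $\delta\le1$ and $y\in Z_\delta(c)$. We have $\sum x_i\ell_{s_i}(y)=v(c)-c^Ty\ge-\delta$, and each $\ell_{s_i}(y)\le\delta$. Hence $|\ell_{s_i}(y)|\le C\delta$. If $s$ has distance $\rho$ from the nearest $s_i$, then by (8)

$$\ell_s(y)=\ell_s(y^*)+\ell_{s_i}(y)-(a(s)-a(s_i))^T(y-y^*)=\ell_s(y^*)+O(\delta+\rho\sqrt\delta).$$

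If this is at least $-\delta$ at one point of $Z_\delta(c)$, then $\mu\rho^2\le-\ell_s(y^*)\le C(\delta+\rho\sqrt\delta)$. So $\rho\le C\sqrt\delta$, and $\ell_s\ge-C\delta$ on all of $Z_\delta(c)$. //

## 3. Counting the simplex steps

In this Section all columns are stored columns, and we omit the tildes. The first lemma extends to a projective setting an idea from Radzik's analysis of Newton's method [12], namely that a quantity formed from violation and slope must change geometrically.

**Lemma 3.** Let $0<\gamma\le1/2$, $\Lambda\ge1$ and $\alpha_1<\beta_1\le\alpha_2<\beta_2\le\dots\le\alpha_E<\beta_E$. Suppose that positive numbers $p_r,w_r$ satisfy

$$(9a)\qquad \beta_r-\alpha_r\ge\gamma\,p_rw_r\quad\text{for all } r,$$

$$(9b)\qquad \beta_s-\alpha_r\le p_rw_s/\theta\quad\text{for } r\le s,$$

$$(9c)\qquad |\beta_s-\alpha_r|\le\Lambda\,p_rw_s\quad\text{for all } r,s .$$

Then $E\le120(\theta\gamma)^{-1}\log_2(\Lambda/\gamma)$.

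*Proof.* Assume $E\ge2$. The plane vectors $Q_r=(1,\alpha_r)/p_r$ and $P_s=(1,\beta_s)/w_s$ satisfy

$$\det(Q_r,P_s)=(\beta_s-\alpha_r)/(p_rw_s).$$

Choose $r_1<r_2$ maximizing $\Delta=\det(Q_{r_1},Q_{r_2})>0$. Apply to all the vectors the linear map sending $Q_{r_1},Q_{r_2}$ to the unit vectors, and multiply the images of the $P_s$ by $\Delta$. The determinants $\det(Q_r,P_s)$ are unchanged. By Cramer's rule and (9c), the new vectors satisfy $|Q_r|\le2$ and $|P_s|\le2\Lambda$.

Their polar angles $\alpha_r',\beta_r'$ are ordered like the $\alpha_r,\beta_r$ and lie in an interval of length less than $\pi$. Bisecting that interval, we keep $E'\ge(E-1)/2$ consecutive indices whose angles differ by at most $\pi/2$. Put $p_r'=1/|Q_r|$ and $w_s'=1/|P_s|$. Since $\sin t\le t\le2\sin t$ on $[0,\pi/2]$,

$$\beta_r'-\alpha_r'\ge\gamma p_r'w_r',\qquad \beta_s'-\alpha_r'\le2p_r'w_s'/\theta\quad(r\le s).$$

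We have $p_r'\ge1/2$, $w_r'\ge1/(2\Lambda)$ and $\gamma p_r'w_r'\le2$. Hence every quotient $w_s'/p_r'$ lies between $\gamma/(8\Lambda^2)$ and $8/\gamma$.

Divide the kept indices into consecutive blocks of length $N=\lceil4/(\theta\gamma)\rceil$. Let $p^{(j)}$ and $w^{(j)}$ be the minima of $p'$ and $w'$ in block $j$. The intervals $[\alpha'_r,\beta'_r]$ of block $j$ have disjoint interiors and lie between those of blocks $j-1$ and $j+1$. Therefore

$$N\gamma\,p^{(j)}w^{(j)}\le2p^{(j-1)}w^{(j+1)}/\theta,$$

which gives $w^{(j+1)}/p^{(j)}\ge2w^{(j)}/p^{(j-1)}$.

So there are at most $8+2\log_2(\Lambda/\gamma)$ full blocks. The assertion follows from $N\le5/(\theta\gamma)$ and $E\le2E'+1$. //

**Theorem 2.** Consider $T$ steps of the simplex method. Let $\ell_k$ be the column entering at step $k$, so that $\delta_k=\ell_k(y_k)$, and put $d_k=\min(\delta_k,1)$. Suppose that $d_k\ge\epsilon_0>0$ for $k<T$. Suppose also that for some $K\ge1$ and all $i,j,k<T$,

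$$(10)\qquad \ell_i(y_k)\ge0\quad\Longrightarrow\quad \ell_i(y_j)\ge-K\delta_j\max(1,d_k/d_j).$$

Then

$$T\le2A(A+2K+2)^{n-1},\qquad\text{where}\quad A=\frac{240n}{\theta}\log_2\frac{(2K+2)^n}{\theta\epsilon_0^2}.$$

*Proof.* The hypotheses do not involve $c$. By the lexicographic rule we may change $c$ slightly so that the same $T$ steps are made with all weights positive. Then $v_0<v_1<\dots<v_T$. The column $\ell_k$ is labelled $k$ and is regarded as new even if it has been in the basis before. The pivot rule, and (10) with $k=i$, give

$$(11)\qquad -K\delta_j/\epsilon_0\le\ell_i(y_j)\le\delta_j/\theta .$$

*Marked positions.* Let $1\le k\le T$. The basis $B_k$ consists of $n-m$ starting columns and $m\ge1$ further columns with labels $e_1<\dots<e_m=k-1$ and weights $x_1,\dots,x_m$. We say that $e_i$ has *position* $i$. Put

$$g_i=\min\{d_t: e_i\le t<k\},\qquad H_i=\sum_{l\ge i}x_lg_l,\qquad H_{m+1}=0 .$$

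Then $g_1\le\dots\le g_m$ and $g_i\le d_{e_i}$.

Insert $y=y_{e_i}$ in (3). The columns of $B_k$ older than $e_i$ belonged to $B_{e_i}$ and vanish at this point. Hence

$$x_i\delta_{e_i}+\sum_{l>i}x_l\,\ell_{e_l}(y_{e_i})=v_k-v_{e_i}.$$

Column $e_l$ is nonnegative at $y_t$ for $e_l\le t<k$. So by (10), for $l>i$,

$$\frac{g_i}{\delta_{e_i}}\,\ell_{e_l}(y_{e_i})\ge-Kg_i\max(1,g_l/d_{e_i})\ge-Kg_l .$$

Combining the last two relations we obtain

$$(12)\qquad H_i\le g_i\,\frac{v_k-v_{e_i}}{\delta_{e_i}}+(K+1)H_{i+1}.$$

Call position $i$ *marked at time $k$* if $H_{i+1}\le H_i/(2K+2)$. Position $m$ is always marked, and we count $0$ as marked too.

Let $i<j$ be successive marked positions. The positions between them are unmarked, so $H_j\ge(2K+2)^{-(j-i-1)}H_{i+1}$. Also $H_{i+1}\ge g_{i+1}\sum_{l>i}x_l$. Applying (12) at position $j$ gives

$$(13)\qquad v_k-v_{e_j}\ge\gamma\,p\,w,$$

where

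$$\gamma=\tfrac12(2K+2)^{-(j-i-1)},\qquad p=\delta_{e_j}\,g_{i+1}/g_j,\qquad w=\sum_{l>i}x_l .$$

*Counting the next mark.* Let $F_i(k)$ consist of the starting columns of $B_k$ together with $e_1,\dots,e_i$. Fix $m$, $i<j$ and a set $F$. Consider the times $k$ which have this value of $m$, at which $F_i(k)=F$, and at which $i,j$ are successive marked positions. We claim that at most $A(2K+2)^{j-i-1}$ different labels occur as $e_j$ at these times.

For each such label $e$ choose one corresponding time $k$ and form the interval $[e,k)$. If an integer $t$ lies in this interval, then column $e$ belongs to $B_{t+1}$. So no point is covered by more than $n$ of the intervals, and at least a fraction $1/n$ of them are pairwise disjoint.

Number the disjoint intervals in increasing order as $[e^r,k^r)$, $r=1,\dots,E$. Put $\alpha_r=v_{e^r}$ and $\beta_r=v_{k^r}$, and let $p_r,w_r$ be the numbers in (13). Then (9a) holds.

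If $F\subset B_t$, the columns of $F$ vanish at $y_t$. The other columns of $B_{k^s}$ are not starting columns, and their total weight is $w_s$. So (3) and (11) give, for such $t<T$,

$$(14)\qquad -K\delta_tw_s/\epsilon_0\le v_{k^s}-v_t\le\delta_tw_s/\theta .$$

Take $t=e^r$ and note that $p_r\ge\epsilon_0\delta_{e^r}$. This gives (9c) with $\Lambda=K/(\theta\epsilon_0^2)$.

To verify (9b), form $g_l$ and $e_l$ at time $k^r$. If $g_{i+1}=g_j$, then $p_r=\delta_{e^r}$, and (14) applies with $t=e^r$. Otherwise $g_{i+1}=\delta_t<1$ for some $t$ with $e_{i+1}\le t<e^r$. Then $F\subset B_t$ and $v_t\le\alpha_r$, and $\delta_t\le p_r$ because $\delta_{e^r}\ge g_j$. Again (14) gives (9b). Lemma 3 now proves the claim.

*Summation.* As $k$ increases, the set of starting columns in the basis can only shrink. The same is true of the set of columns older than a given basis column. Consequently $F_0(k)$ is determined by $m$, and $F_j(k)$ is determined by $m$, $j$ and $e_j$. Moreover $e_m$ determines $k$.

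Apply the claim successively along the marked positions $0=j_0<j_1<\dots<j_\nu=m$. The number of times with a given $m$ is then at most

$$\sum_{0=j_0<\dots<j_\nu=m}\ \prod_{l=1}^{\nu}A(2K+2)^{j_l-j_{l-1}-1}=A(A+2K+2)^{m-1}.$$

Summing over $m=1,\dots,n$ proves the theorem. //

## 4. Discrete approximations and their condition

Let $0<\epsilon\le1/4$ and $c\in\Omega$, and put

$$\kappa=\min\Big(\frac{\omega}{2R},\ \frac1{4R},\ \frac1{2C_1R}\Big).$$

We run the method on a $u$-approximation with $u\le\kappa\epsilon$.

**Lemma 4.** The ratio test always yields a leaving column. Let $\delta\ge\epsilon$, and let $y,y'$ be vertices of bases with $\tilde\varphi(y)\le\delta$ and $\tilde\varphi(y')\le\delta$. Then

$$(15a)\qquad 1+|y|\le2R(1+\delta),\qquad y\in Z_{2\delta}(c),$$

and for every stored column

$$(15b)\qquad \tilde\ell(y')\ge0\quad\Longrightarrow\quad\tilde\ell(y)\ge-5K^*\delta .$$

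*Proof.* Partner columns differ by at most $u(1+|z|)$ at a point $z$. By (4b), $1+|y^S|\le R$, and $1+|y^*|\le R$ for an optimal $y^*$. Hence $\tilde\varphi(y^S)\le-\omega/2$. The stored dual program is therefore bounded, which gives the first assertion.

Let $X$ be the total weight of the basis with vertex $y$. Inserting $y^S$ and $y^*$ in (3) gives

$$c^Ty\le c^Ty^S-\omega X/2,\qquad c^Ty\le v(c)+XRu .$$

If $c^Ty\ge v(c)$, the first inequality yields $X\le2C_1$. In all cases, therefore, $c^Ty\le v(c)+\epsilon$.

Since $c^Ty\le c^Ty^S$, (4b) gives $1+|y|\le R\big(1+\delta+u(1+|y|)\big)$. Thus $1+|y|\le2R(1+\delta)$ and $u(1+|y|)\le\delta$. This proves (15a), and the same estimates hold for $y'$.

Finally, the true partner of $\tilde\ell$ is at least $-\delta$ at $y'$. Apply Definition 2 with a power of two in $[2\delta,4\delta)$. The partner is then at least $-4K^*\delta$ at $y$, and (15b) follows. //

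Let $N(c,\epsilon)$ be the supremum of the number of steps over all $\kappa\epsilon$-approximations, all starting bases and all permitted choices of entering columns.

**Theorem 3.** Let the data be bounded and meet Slater's condition. Let $\Omega$ be a closed ball in the interior of $M$, and let $0<\theta\le1$. Put $L=\log_2(1/\epsilon)$, where $0<\epsilon\le1/4$.

a) For every $c\in\Omega$,

$$N(c,\epsilon)\le C(L+\log K^*)(L+K^*)^{n-1}.$$

b) For every $\epsilon$ and every $0<\eta<1$, we have $N(c,\epsilon)\le C(L/\eta)^n$ for all $c\in\Omega$ outside a set of measure at most $\eta|\Omega|$.

c) For almost every $c\in\Omega$, $N(c,\epsilon)=O\big(L^n(\log L)^{2n-2}\big)$ as $\epsilon\to0$.

d) For every regular $c\in\Omega$, $N(c,\epsilon)=O(L^n)$ as $\epsilon\to0$.

The constants in a) and b) do not depend on $c$ or $\eta$. Those in c) and d) depend on $c$.

*Proof.* At every step performed we have $\epsilon<\tilde\varphi(y_k)\le\delta_k/\theta$. So we may take $\epsilon_0=\theta\epsilon$ in Theorem 2. We verify (10) with $K=(5K^*+8R)/\theta$.

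If $\delta_j$ and $\delta_k$ are both less than $1$, use (15b) with $\delta=\max(\delta_j,\delta_k)/\theta$. Otherwise $\delta_j\max(1,d_k/d_j)\ge\max(1,\delta_j)$, while (15a) gives

$$|\tilde\ell_i(y_j)|\le2(1+|y_j|)\le\frac{8R}{\theta}\max(1,\delta_j).$$

Thus (10) holds, and Theorem 2, applied to every finite initial part of a run, proves a).

There are at most $L+1$ powers of two in $[\epsilon,1]$. By Theorem 1a), $K^*\le CL/\eta$ outside a set of measure $\eta|\Omega|$. This gives b).

Since $\sum_{j\ge2}1/(j\log^2j)<\infty$, Theorem 1a) and the Borel–Cantelli lemma show that, for almost every $c$, $K(c,2^{-j})\le j\log^2j$ for all large $j$. Hence

$$(16)\qquad K^*=O(L\log^2L),$$

which gives c). Part d) follows from Theorem 1c). //

A grid which is too coarse to be a $\kappa\epsilon$-approximation can itself be taken as $S$. The constants in a) and b) depend only on $n,\theta,\omega,y^S,\Omega$ and the numbers $r,X$ in the proof of Lemma 1. They are therefore the same for all grids containing a suitable fixed finite subset of $S$. The exceptional set in b) then depends on the grid.

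We next take up the question of condition raised in [7]. Let $A_k$ be the matrix with rows $\tilde a_i^T$, $i\in B_k$.

**Theorem 4.** Make the assumptions of Theorem 3, and let $c\in\Omega$ satisfy (8), as do almost all $c$ and all regular $c$. If the method stops at $B_T$ on a $\kappa\epsilon$-approximation, then

$$|c^Ty_T-v(c)|\le C\epsilon,\qquad |y_T-y^*|\le C\sqrt\epsilon,\qquad \|A_T^{-1}\|\le C\,\epsilon^{-1/2}(K^*)^{n-1}.$$

Here $C$ depends on $c$, and in the last bound also on $\|A_0^{-1}\|$. The quantity $K^*$ satisfies (16) for almost every $c$ and is bounded for regular $c$.

*Proof.* The first two bounds follow from (15a), (4a) and (8).

Order the columns of $B_T$ by age. To a starting column assign the corresponding column of $A_0^{-1}$. To the column which entered at step $j$ assign the vector $z_j=(y_T-y_j)/\delta_j$. By (15a), (8) and $\delta_j\ge\theta\epsilon$, we have $|z_j|\le C\epsilon^{-1/2}$. Let $V$ be the matrix of the assigned vectors.

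For $l\in B_T$ we have $\tilde a_l^Tz_j=\tilde\ell_l(y_j)/\delta_j$. This equals $0$ if $l$ is older than $j$, and $1$ if $l=j$. In the remaining cases it lies in $[-5K^*/\theta,\,1/\theta]$, by the pivot rule and by (15b) with $y'=y_T$ and $\delta=\delta_j/\theta$.

Hence $A_TV$ is triangular with unit diagonal, and its entries are at most $CK^*$ in modulus. The last bound follows from $A_T^{-1}=V(A_TV)^{-1}$. //

Suppose the function values have accuracy $u$, and choose $\epsilon=u/\kappa$. By Theorem 4, the error in $y$ is then $O(\sqrt u)$ on every sufficiently fine grid, however fine. The tolerance thus does the work which [7] assigns to the roughness of the grid. For regular $c$ the condition number is $O(\epsilon^{-1/2})$. This is the order found in [7] for pairs of points at distance $\sqrt\epsilon$, now obtained for clusters of any size in any dimension.

## 5. Slowly converging runs

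**Example 2.** Let $n=d+1$, $S=[0,1]\times[-1,1]^d$, and

$$a(t,s)=(1,s),\qquad b(t,s)=-t-|s|^2 .$$

Dividing the data by $n$ gives the normalization of Section 1 and only rescales $\epsilon$, so we omit it.

A vector in the interior of $M$ is a positive multiple of $(1,s^0)$ with $s^0\in(-1,1)^d$. Translate $s$ by $s^0$ and make an affine change of $y$. The data keep their form, $c$ becomes $(1,0,\dots,0)$ up to a positive factor, and $s$ now ranges over a box with $0$ in its interior. In this form $y^*=0$ and the only active index is $(0,0)$. The growth conditions of Definition 3 hold, so every $c$ in the interior of $M$ is regular. //

**Theorem 5.** Let $\theta\le1/2$. In Example 2, for every $c$ in the interior of $M$ there is a $c_0>0$ with the following property. For all small $\epsilon$, some run of the simplex method on the exact data takes at least $c_0L^n$ steps. Hence $N(c,\epsilon)$ has the exact order $L^n$.

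*Proof.* Call a finite run *strict* if all weights are positive and each entering violation exceeds $\varphi(y_k)/2$. If two bases with positive weights differ in one column, the ratio test leads from the first to the second without a tie. So only the weights and the violations need to be checked.

We prove by induction on $d$ that, for small $\epsilon$, there is a strict run with two properties. All its vertices have $\varphi>\epsilon$, and at least a constant times $L^{d+1}$ of them have $\varphi<\epsilon^{1/2^{d+1}}$.

For $d=0$, the basis $\{t\}$ has $\varphi=t$, and the column $t/3$ has violation $2t/3$. The bases $\{3^{-k}\}$ with $3^{-k}>\epsilon$ form the required run.

Now let $B_0,\dots,B_T$ be such a run for $d-1$. Denote its vertices by $y_k$ and its entering indices by $s_k$, and put $\varphi_k=\varphi(y_k)$. We add an index coordinate $z$, called the *height*, which ranges over an interval $I$ with $0$ in its interior. With the new variable $\zeta$, the column $(p,z)$ has violation

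$$\ell_p(y)-z^2-\zeta z .$$

Let $\tau>0$ be small and put $h_k=(-1)^k\tau^{T-k}$ for $-1\le k<T$. Give the starting columns the height $h_{-1}$, and give $s_k$ the height $h_k$. Let $\hat B_k$ be $B_k$ lifted in this way, with heights $h(i)$. The weighted sum $G_k=\sum_{i\in B_k}x_ih(i)$ has the sign and the order of magnitude of $h_{k-1}$.

Adjoin one column $(p,z)$ to $\hat B_k$, and write $a(p)=\sum_{i\in B_k}\rho_ia_i$ in the lower-dimensional problem. The weight of the new column is

$$\xi=-G_k\Big/\Big(z-\sum\rho_ih(i)\Big),$$

and the other weights are $x_i-\xi\rho_i$. In each of the following two cases the denominator is nonzero and $\xi\to0^+$ as $\tau\to0$. So we obtain a basis with positive weights.

*Type I.* The column $(p,z)$ is independent of $\tau$, and $zh_{k-1}<0$. The vertex tends to $(y_k,\zeta)$ with $\zeta=(\ell_p(y_k)-z^2)/z$.

*Type II.* The column is $(s_k,h_k)$, where $k<T$. Take $y$ and $\zeta h_k$ as the unknowns in the vertex equations, and note that $h(i)/h_k\to0$. We find $y\to y_k$ and $\zeta h_k\to\ell_{s_k}(y_k)>0$. Thus $|\zeta|\to\infty$.

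For each $k$ we now list a sequence of bases of type I, with heights on the side opposite to $h_{k-1}$. Let $e$ be the modulus of the endpoint of $I$ on that side, and put $r=\sqrt{\varphi_k}$.

If $r\ge e$, use a single column with $|z|=e$ and $\ell_p(y_k)=e^2$. Such a $p$ exists because the index set is connected and $\ell_p(y_k)$ takes the values $0$ and $\varphi_k$.

If $r<e$, let $p$ maximize $\ell_p(y_k)$, and use in turn

$$|z|=2^Jr,\ 2^{J-1}r,\ \dots,\ r,\qquad\text{where } e/2<2^Jr\le e .$$

For $k<T$ the sequence is followed by the basis of type II, and then by the first basis for $k+1$. Consecutive bases differ in exactly one column. We check the three kinds of step in the limit $\tau\to0$.

1. From $z$ to $z/2$, where $|z|\ge2r$. Here $\zeta=r^2/z-z$. The largest violation is at most $r^2+\zeta^2/4=(|z|+r^2/|z|)^2/4\le25z^2/64$. The entering violation is $r^2/2+z^2/4$, which is more than half of this.

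2. From the last basis of type I to the basis of type II. Here $\zeta=0$, so the largest violation is $\varphi_k$. The entering violation is $\ell_{s_k}(y_k)>\varphi_k/2$.

3. From type II to the first basis for $k+1$. Here $|\zeta|\to\infty$, with the sign of $h_k$. The entering column lies on the opposite side, and the ratio of its violation to the largest one tends to $|z|/e>1/2$.

The new run is therefore strict for small $\tau$. All its vertices have $\varphi>\epsilon$, since the limit of $\varphi$ is at least $\varphi_k$ for type I and is infinite for type II.

Finally put $\nu=\epsilon^{1/2^d}$, and consider a $k$ with $\varphi_k<\nu$. Its bases of type I have $\varphi\le z^2$ in the limit. Since $r<\nu^{1/2}$, at least $\frac14\log_2(1/\nu)-1$ of them have $z^2<\sqrt\nu$. The number of vertices counted is thus multiplied by at least a constant times $L$. This completes the induction. The matching upper bound is Theorem 3d). //

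We have not determined whether the exponent $n$ can be lowered for $\theta>1/2$, in particular for Dantzig's rule. The constants above grow rapidly with $n$. Our estimates count simplex steps and allow for errors in the data. They do not cover the cost of finding the entering column, or rounding errors committed within a step.

## REFERENCES

[1] Caravenna, L. and S. Daneri, *The disintegration of the Lebesgue measure on the faces of a convex function*, J. Funct. Anal. 258 (2010), 3604–3661

[2] Dantzig, G.B., *Linear Programming and Extensions*, Princeton University Press, 1963

[3] Eisenbrand, F. and S. Vempala, *Geometric random edge*, Math. Program. 164 (2017), 325–339

[4] Evans, L.C. and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992

[5] Ewald, G., D.G. Larman and C.A. Rogers, *The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika 17 (1970), 1–20

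[6] Flinth, A., F. de Gournay and P. Weiss, *On the linear convergence rates of exchange and continuous methods for total variation minimization*, Math. Program. 190 (2021), 221–257

[7] Gustafson, S.-Å., *On numerical analysis in semi-infinite programming*, TRITA-NA-7907, Royal Institute of Technology, Stockholm, 1979

[8] Gutiérrez, C.E. and Q. Huang, *Geometric properties of the sections of solutions to the Monge–Ampère equation*, Trans. Amer. Math. Soc. 352 (2000), 4381–4396

[9] Kitahara, T. and S. Mizuno, *A bound for the number of different basic solutions generated by the simplex method*, Math. Program. 137 (2013), 579–586

[10] Laurent, P.J. and C. Carasso, *An algorithm of successive minimization in convex programming*, RAIRO Anal. Numér. 12 (1978), 377–400

[11] Powell, M.J.D., *Approximation Theory and Methods*, Cambridge University Press, 1981

[12] Radzik, T., *Newton's method for fractional combinatorial optimization*, Proc. 33rd IEEE Symposium on Foundations of Computer Science (1992), 659–669
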